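# Minimax Limits for Causal Explainability with Many-Level Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal explainability is the share of outcome variance attributable to a set of randomized factors. Zhang and Gao (2025) estimate it at the root-$n$ rate when the regression function can be learned faster than $n^{-1/4}$. We determine how far this can be improved for categorical factors with arbitrary unknown level probabilities, an unrestricted regression table, and i.i.d. observations with $|Y|\le1$ and $\mathrm{Var}(Y)\ge v$, for a fixed $v\in(0,1)$. With independent factors and a shared additive error, the minimax absolute error for a total explainability is of order

$$\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt M}{n}+\frac{m}{n\log(e+m/r)}\Big\}.$$

Here $M$ is the number of treatment combinations, $m$ is the size of the largest factor outside the target set, and $r$ is the number of combinations of the other factors outside it. When the last term dominates and tends to zero, its exact constant is $\pi/(8v)$. We also obtain matching rates for pairwise interactions, for fixed-width confidence intervals, and for the identifying regression formula when either assumption is dropped.

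## 1 INTRODUCTION

*"Many a little makes a mickle." — Proverb.* Randomized factors are often categorical, and their combinations soon outnumber the observations. A conjoint survey may draw from a million profiles, and a product experiment may cross a few design choices with a long catalog of rarely shown items. No rare level matters much by itself, but together they can carry much of the variance.

Causal ANOVA (Gao and Zhao, 2024) attributes this variance to factors and their interactions. Zhang and Gao (2025) identify its quantities under independent factors and a shared additive error, and estimate them by one-step correction. Their guarantees require a regression error of $o_{\mathbb P}(n^{-1/4})$. For an unrestricted noisy table with $M$ equally likely cells, this amounts to $M=o(\sqrt n)$. In their analysis, independence lowers the asymptotic variance, while the shared error is used for identification only.

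We ask what the best estimator can achieve with no condition on nuisance accuracy. In this setting each of the two assumptions can change the required sample size by a polynomial factor.

**Contributions.** All results concern i.i.d. data, categorical factors with unrestricted level probabilities, and outcomes with $|Y|\le 1$ and $\mathrm{Var}(Y)\ge v$.

- We find the minimax rate for the regression formulas of total and pairwise interaction explainability, with both, one or neither of the two assumptions. The constants do not depend on the number of factors. If the factors are independent and none has more than $\sqrt M$ levels, root-$n$ estimation is possible exactly when $M=O(n)$, and consistent estimation exactly when $M=o(n^2)$.
- Under both assumptions, a large factor outside the target set adds the error $m/\{n\log(e+m/r)\}$. The logarithmic saving familiar from large-alphabet problems is thus eroded by the other factors, although they are independent of the large one. When this term dominates and tends to zero, we find the exact minimax constant for total explainability and an explicit estimator that approaches it.
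- We show that the same rates, and the same constant in that regime, govern uniformly valid confidence intervals of fixed width.

**Organization.** Section 2 gives the models and reviews related work. Section 3 presents the minimax results, the estimators and the least favorable design. Section 4 treats confidence intervals, and Section 5 gives examples. Proofs are in the appendix.

**Notation.** The factor $W_k$, $k\in[K]$, has $m_k\ge2$ levels. For $\mathcal B\subseteq[K]$, write $-\mathcal B$ for its complement and set

$$M_{\mathcal B}=\prod_{k\in\mathcal B}m_k,\qquad m_{\mathcal B}=\max_{k\in\mathcal B}m_k,\qquad r_{\mathcal B}=M_{\mathcal B}/m_{\mathcal B},\qquad M=M_{[K]}.$$

Empty products and maxima equal one. Define

$$\gamma(m,r)=\frac{m}{\log(e+m/r)}.$$

This function is nondecreasing in each argument, homogeneous of degree one, and at most $m$. Write $\mathrm{po}(N;\lambda)=e^{-\lambda}\lambda^N/N!$, also for complex $\lambda$. Constants $C$ may change from line to line and depend only on their subscripts.

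## 2 PROBLEM FORMULATION

### 2.1 Causal ANOVA

The assignment $\boldsymbol W=(W_1,\dots,W_K)$ is independent of the potential outcomes $Y(\cdot)$. We observe $n$ i.i.d. copies of $(\boldsymbol W,Y)$, where $Y=Y(\boldsymbol W)$.

**Assumption 1** (Independent factors). $W_1,\dots,W_K$ are independent.

**Assumption 2** (Shared additive error). $Y(\boldsymbol w)=f(\boldsymbol w)+E$ for every $\boldsymbol w$, where $E$ is independent of $\boldsymbol W$.

Let $\boldsymbol W'$ be an independent copy of the assignment. The total explainability of a nonempty $\mathcal S\subseteq[K]$ is the variance of $Y(\boldsymbol W)-Y(\boldsymbol W'_{\mathcal S},\boldsymbol W_{-\mathcal S})$ divided by $2\mathrm{Var}(Y)$. The interaction explainability of two factors is the variance of the corresponding double difference divided by $4\mathrm{Var}(Y)$.

Put $D_{\mathcal A}=\mathbb E[\mathrm{Var}(Y\mid\boldsymbol W_{-\mathcal A})]$. Under Assumptions 1 and 2, Proposition 1 and Corollary 1 of Zhang and Gao (2025) give

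$$\xi(\vee_{k\in\mathcal S}W_k)=\frac{D_{\mathcal S}-D_\emptyset}{\mathrm{Var}(Y)},\qquad \xi(W_k\wedge W_l)=\frac{D_{\{k\}}+D_{\{l\}}-D_{\{k,l\}}-D_\emptyset}{\mathrm{Var}(Y)}.\tag{1}$$

When an assumption is dropped, we take (1) as the definition of $\xi$, as their efficiency calculations do. It then need not have a causal meaning.

### 2.2 Models and minimax risk

Fix $v\in(0,1)$. Each model in Table 1 contains all laws with $|Y|\le1$ and $\mathrm{Var}(Y)\ge v$ that are compatible with the listed assumptions. Level probabilities may be arbitrarily small or zero. The error law is unknown and may be degenerate. The minimax risk, over possibly randomized estimators, is

$$R_n=\inf_{\widehat\xi}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E\,|\widehat\xi-\xi(\mathbb P)|.$$

| Model $\mathcal P$ | Assumptions | Cost $\Gamma$ for the total explainability of $\mathcal S$ |
|---|---|---|
| $\mathcal P_{\rm np}$ | neither | $\gamma(M,1)$ |
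| $\mathcal P_{\rm add}$ | 2 | $\gamma(M_{-\mathcal S},1)$ |
| $\mathcal P_{\rm ind}$ | 1 | $\gamma(m_{[K]},r_{[K]})$ |
| $\mathcal P_{\rm c}$ | 1 and 2 | $\gamma(m_{-\mathcal S},r_{-\mathcal S})$ |

*Table 1: The four models. For $\xi(W_k\wedge W_l)$, $\Gamma$ is the larger of the entries for $\mathcal S=\{k\}$ and $\mathcal S=\{l\}$.*

### 2.3 Functionals on large alphabets

The closest work is Zeng, Balakrishnan, Han and Kennedy (2024), on the average treatment effect with one covariate of $m$ levels. They prove a lower bound of order $n^{-1/2}+m/(n\log n)$ on the root mean squared error, and show that standard estimators achieve $n^{-1/2}+m/n$. The second term improves to $\sqrt m/n$ under homogeneous effects or a known covariate law. For explained variance in linear models, Verzelen and Gassiat (2018) and Kong and Valiant (2018) study a similar contrast between known and unknown designs.

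The logarithmic saving goes back to entropy estimation (Valiant and Valiant, 2011). Its explanation through polynomial approximation and moment matching is due to Jiao et al. (2015) and Wu and Yang (2016). Hernández (2026) discusses related limits for the mutual information of a sparse categorical feature. Cai and Low (2011) obtain an exact constant by such a duality in a Gaussian model. A special role for the largest factor also appears in independence testing (Diakonikolas and Kane, 2016).

We use the same duality, with a classical entire analogue of the Chebyshev polynomial in place of a polynomial. Analytic methods for Poisson counts were used earlier by Orlitsky, Suresh and Wu (2016) and Polyanskiy and Wu (2019). To our knowledge, the factor $\log(e+m/r)$ is new, and so is the exact constant, even for $r=1$.

## 3 ESTIMATION

### 3.1 Minimax risk

**Proposition 1** (Minimax rate). *For each model in Table 1, each target in (1), and all $n,K,m_1,\dots,m_K$,*

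$$R_n\asymp\epsilon_n:=\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt M+\Gamma}{n}\Big\},$$

*with constants depending only on $v$.*

**Corollary 1.** *In the same setting, let $n\to\infty$ and let the design vary with $n$. Uniformly consistent estimation is possible if and only if $\sqrt M+\Gamma=o(n)$. The risk $O(n^{-1/2})$ is attainable if and only if $\sqrt M+\Gamma=O(\sqrt n)$.*

**Proposition 2** (Exact constant). *Consider the total explainability of $\mathcal S$ in $\mathcal P_{\rm c}$, with $m=m_{-\mathcal S}$ and $r=r_{-\mathcal S}$. Along any sequence with $\sqrt n+\sqrt M=o(\Gamma)$ and $\Gamma=o(n)$, we have $m/r\to\infty$ and*

$$R_n=(1+o(1))\,\frac{\pi}{8v}\cdot\frac{m}{n\log(m/r)}.\tag{2}$$

The rest of this section gives the ingredients. They are assembled in Appendix B.4.

### 3.2 Estimator leveraging independence

We first reduce the estimation of $D_{\mathcal A}$ to three blocks. List the factors in $-\mathcal A$ in any order. Let $X$ be the first one at which the running product of level counts exceeds $\sqrt{M_{-\mathcal A}}$. Merge the earlier factors into $Z_1$ and the later ones into $Z_2$. Their level counts $m,r_1,r_2$ satisfy

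$$\max(r_1,r_2)\le\sqrt{mr},\qquad r:=r_1r_2.\tag{3}$$

A factor with more than $\sqrt{M_{-\mathcal A}}$ levels, if there is one, is always chosen as $X$. Without Assumption 1, take $X=\boldsymbol W_{-\mathcal A}$ and $r=1$. If $-\mathcal A$ is empty, take $m=r=1$. In every case $X,Z_1,Z_2$ are independent, and the target is $D=\mathbb E[\mathrm{Var}(Y\mid X,Z)]$ with $Z=(Z_1,Z_2)$.

Conditional variances are estimated from pairs, so a level of $X$ seen at most once must get weight zero. We compensate by altering the weights of the other levels. For $T>0$, define

$$F(z)=-\frac{\cos\big(\pi\sqrt{Tz+1/4}\big)}{\pi T},\qquad h(N)=\frac{d^N}{dz^N}\big[e^zF(z)\big]_{z=0},\qquad g(N)=N-h(N).\tag{4}$$

By Lemma 1, $g(0)=g(1)=0$. Nevertheless, $g(N)$ estimates the mean of a Poisson count $N$ with bias at most $1/(\pi T)$, whatever that mean is.

**Algorithm 1** (Reweighted pair estimator)

- **Input.** Observations of $(X,Z_1,Z_2,Y)$ and $\eta\in(0,1/6]$. Set $\nu=(1-3\eta)n$, $\nu'=\eta n$ and $T=4(1-\eta)\pi^{-2}\log(e+m/r)$.
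- **Partition.** Draw independent Poisson sizes with means $\nu,\nu',\nu'$. If their sum exceeds $n$, output $1/2$. Otherwise form a main sample and two auxiliary samples of these sizes.
- **Weights.** For $i=1,2$, set $\omega_i(z_i)=\nu'/\{1+N'_i(z_i)\}$, where $N'_i(z_i)$ counts $Z_i=z_i$ in auxiliary sample $i$. Put $\omega(z)=\omega_1(z_1)\omega_2(z_2)$.
- **Pairs.** Let $N_x$ count $X=x$ in the main sample. If $N_x\le1$, set $\widehat u_x=0$. Otherwise let $\widehat u_x$ be the average, over all pairs $(Z,Y),(Z',Y')$ of these observations, of $\omega(Z)\,\mathbf 1\{Z=Z'\}\,\{(Y-Y')^2-1\}/2$.
- **Output.** $\widehat D=\frac12+\nu^{-1}\sum_xg(N_x)\widehat u_x$, truncated to $[0,1]$.

**Proposition 3.** *If $X,Z_1,Z_2$ are independent, (3) holds and $|Y|\le1$, then*

$$\mathbb E\Big(|\widehat D-D|-(1+13\eta)\frac{\pi\gamma(m,r)}{8n}\Big)_+\le C_\eta\Big(\frac1{\sqrt n}+\frac{\sqrt{mr}}n\Big).$$

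**Remark 1.** If the assignment law is known, take $m=1$ and $Z=\boldsymbol W_{-\mathcal A}$, and let $\omega$ be the inverse cell probability. The same proof gives the error $C(n^{-1/2}+\sqrt M/n)$. Thus $\Gamma/n$ is the price of not knowing the assignment law.

### 3.3 Estimator leveraging the shared error

Under Assumption 2, $D_\emptyset=\mathrm{Var}(E)$, so every repeated cell is equally informative. Form as many disjoint pairs as possible within cells of $\boldsymbol W$, without looking at the outcomes. Let $\widetilde D_\emptyset$ be the average of $(Y-Y')^2/2$ over these pairs, truncated to $[0,1]$, or $1/2$ if there is no pair. This is the usual difference estimator (see Shen et al., 2020, for random designs). It needs no estimate of the error density.

**Proposition 4.** *Under Assumption 2 and $|Y|\le1$, for every assignment law, $\mathbb E|\widetilde D_\emptyset-D_\emptyset|\le C(n^{-1/2}+\sqrt M/n)$.*

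### 3.4 A least favorable design

Let $X,Z,U$ be independent, with $Z$ uniform on $[r]$ and $U$ a fair sign. The variable $X$ has $m$ rare levels, with probabilities $p_x$ and total mass $\rho$. It also has two common levels $+$ and $-$, each with probability $(1-\rho)/2$. Each rare level has a type $\tau_x\in\{0,1\}$ and signs $\zeta_{xz}$, $z\in[r]$.

- **Design I.** $Y=\pm\sqrt v$ when $X=\pm$, and $Y=\zeta_{xZ}U^{\tau_x}$ when $X=x$ is rare.
- **Design II.** $Y=\zeta_{xZ}U$ when $X=x$ has type 1. At levels of type 0, $Y$ is a fresh fair sign. At common levels, it is $\sqrt v$ times a fresh fair sign.

When the signs $\zeta$ are random, the outcomes at a level reveal nothing about its type unless two of its observations share a value of $Z$. This explains why $m/r$ replaces $m$ inside the logarithm.

We say that a model and target *contain* a design if there is a fixed, possibly randomized, map from $(X,Z,U,Y)$ to observations with the following property. Whenever $\rho\le1-v$, the resulting law is in the model, and

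$$\xi=V^{-1}\sum_xp_x\tau_x\quad\text{for some }V\in[v,v+\rho].\tag{5}$$

**Proposition 5.** *For each $\delta\in(0,1/30]$ there is $A=A(\delta,v)$ with the following property. If the model and target contain Design I or II, and $m,n\ge A$, then*

$$R_n\ge(1-15\delta)\frac{\pi}{8v}\min\Big\{\frac{m}{n\{\log(e+m/r)+A\}},\ \frac1A\Big\}.\tag{6}$$

**Remark 2.** Design I has no noise. Hence (2) also holds for the total Sobol' index of a deterministic function of independent categorical inputs, under the same bounds on $Y$ and in the same regime.

## 4 INFERENCE

Let $\ell_n(\alpha)$ be the infimum of the half-widths $\ell$ for which some interval $[\widehat\xi-\ell,\widehat\xi+\ell]$ has coverage at least $1-\alpha$ at every law in the model.

**Proposition 6.** *Fix $\alpha\in(0,1/2)$. In the setting of Proposition 1, $\ell_n(\alpha)\asymp\epsilon_n$, with constants depending only on $v$ and $\alpha$. In the setting of Proposition 2, $\ell_n(\alpha)$ is asymptotically equal to the right side of (2).*

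In the second case the optimal width does not depend on $\alpha$ to first order, because it is set by bias.

The difficulty also persists near the degenerate null $\xi=0$. The proof of (6) uses the estimator's guarantee only at laws with $\xi\le C_{\delta,v}\gamma(m,r)/n$. Knowing in advance that the explainability is this small would therefore not remove the bound.

## 5 EXAMPLES

**Balanced factors.** Fix $K\ge3$ factors with $m$ levels each, and consider $\xi(W_1)$. With independence, consistency is possible exactly when $n\gg m^{K/2}$. The threshold rises to $m^{K-1}/\log m$ in $\mathcal P_{\rm add}$ and to $m^K/\log m$ in $\mathcal P_{\rm np}$.

**One large factor.** Let $W_1$ have $m$ levels and let $W_2$ be binary. In $\mathcal P_{\rm c}$, the threshold for $\xi(W_1)$ is $\sqrt m$. For $\xi(W_2)$ and $\xi(W_1\wedge W_2)$ it is $m/\log m$, so the binary factor is the harder one to assess. In $\mathcal P_{\rm ind}$, all three thresholds are $m/\log m$.

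**Erosion of the logarithm.** Add a third factor with $r$ levels, take $m=n$, and consider $\xi(W_2)$ in $\mathcal P_{\rm c}$. Proposition 2 gives

$$R_n\sim\frac{\pi}{8v(1-a)\log n}\quad\text{if }r=\lfloor n^a\rfloor,\ 0<a<1,\qquad R_n\sim\frac{\pi}{8v\log\log n}\quad\text{if }r=\Big\lfloor\frac n{\log n}\Big\rfloor.$$

## 6 DISCUSSION

For bounded outcomes and independent categorical factors, explainability can be estimated well before the regression table can be learned. If no factor has more than $\sqrt M$ levels, ignorance of the assignment law costs nothing in the worst-case rate. Independence among three suitably chosen blocks already delivers each bound for $D_{\mathcal A}$.

Several questions remain. We have not determined the exact constant for interactions, or when $n^{-1/2}$ or $\sqrt M/n$ is the leading term. The term $\Gamma/n$ comes from rare levels, so a positivity condition could reduce it. Clustered responses, which are common in conjoint surveys, need a separate analysis.

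# Appendix

**Organization.** Appendix A contains three lemmas. Appendix B proves Propositions 3–5 and then deduces Propositions 1, 2 and 6.

We write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products and is at most $\int(dP-dQ)^2/(dP+dQ)$. The total variation distance is at most $d_H$.

## A Additional lemmas

**Lemma 1.** *Let $T\ge1/4$. The functions in (4) satisfy $h(0)=0$, $h(1)=1$ and $H:=\sup_N|h(N)|\le Ce^{\pi^2T/8}$. If $N$ is Poisson with mean $\lambda$, then $\mathbb Eh(N)=F(\lambda)$, and $|F(\lambda)|\le1/(\pi T)$.*

*Proof.* The function $F$ is entire, with $F(0)=0$ and $F'(0)=1$. Together with the Taylor series of $e^zF(z)$, this gives every claim except the bound on $H$.

For complex $w$, we have $2(\mathrm{Im}\sqrt w)^2=|w|-\mathrm{Re}\,w$. This does not increase when a positive number is added to $w$. With $\sigma=\pi\sqrt T$ and $y=|\mathrm{Im}\sqrt z|$, it follows that $|F(z)|\le e^{\sigma y}/(\pi T)$.

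On the circle $z=Ne^{i\phi}$, $|\phi|\le\pi$, we have $\mathrm{Re}\,z=N-2y^2$ and $y=\sqrt N|\sin(\phi/2)|\ge\sqrt N|\phi|/\pi$. Cauchy's formula and $N!\,e^NN^{-N}\le e\sqrt N$ give

$$|h(N)|\le\frac{e\sqrt N}{2\pi^2T}\int_{-\pi}^{\pi}e^{\sigma y-2y^2}\,d\phi.$$

The set $\{y\le\sigma\}$ has length at most $2\pi\sigma/\sqrt N$, and the integrand is at most $e^{\sigma^2/8}$ there. Elsewhere the integrand is at most $e^{-y^2}\le e^{-N\phi^2/\pi^2}$. Hence $|h(N)|\le CT^{-1}(\sigma e^{\sigma^2/8}+1)\le Ce^{\pi^2T/8}$. ∎

The next lemma is the dual of Lemma 1. Its nodes are the extrema of $F$.

**Lemma 2.** *Let $\delta\in(0,1/2]$, $T\ge1$ and $\lambda_j=(j^2-1/4)/T$. There are probabilities $(w_j)_{j\ge1}$ such that, with $d_N=\sum_j(-1)^jw_j\,\mathrm{po}(N;\lambda_j)$,*

$$\text{(a) }\sum_j(-1)^{j+1}w_j\lambda_j\ge\frac{1-\delta}{\pi T},\qquad\text{(b) }\sum_jw_j\lambda_j^2\le\frac{C_\delta}{T^2},\qquad\text{(c) }\sum_{N\ge2}N^3|d_N|\le C_\delta e^{-\pi^2(1-\delta)^2T/8}.$$

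*Proof.* Define

$$\kappa(t)=\Big(\frac{\sin(\pi\delta t/6)}{\pi\delta t/6}\Big)^6,\qquad w_j=\frac{j^2\kappa(j)}{\Sigma\,(j^2-1/4)^2},$$

where $\Sigma$ is the normalizing constant. For real $t$ we have $1-(\pi\delta t/6)^2\le\kappa(t)\le1$. For complex $t$ we have $|\kappa(t)|\le C_\delta|t|^{-6}e^{\pi\delta|\mathrm{Im}\,t|}$.

The term $j=1$ shows that $\Sigma\ge1$. In the other direction,

$$\Sigma\le\frac14\sum_{j\ge1}\Big\{\frac1{(j-1/2)^2}+\frac1{(j+1/2)^2}+\frac2{j^2-1/4}\Big\}=\frac14\Big\{\frac{\pi^2}2+\Big(\frac{\pi^2}2-4\Big)+4\Big\}=\frac{\pi^2}4.$$

*Part (a).* Integrate $\pi t^2\kappa(t)/\{(t^2-1/4)\sin\pi t\}$ over large centered squares whose vertical sides pass through half-integers. On these squares $|\sin\pi t|^{-1}\le Ce^{-\pi|\mathrm{Im}\,t|}$, so the integrals tend to zero. The residues at $\pm1/2$ both equal $\pi\kappa(1/2)/4$. Summing all residues gives

$$\sum_{j\ge1}(-1)^{j+1}\frac{j^2\kappa(j)}{j^2-1/4}=\frac\pi4\,\kappa(1/2).$$

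Divide by $\Sigma T$, and use $\Sigma\le\pi^2/4$ and $\kappa(1/2)\ge1-\delta$.

*Part (b).* The sum equals $(\Sigma T^2)^{-1}\sum_jj^2\kappa(j)$, and the series converges.

*Part (c).* Put $\lambda(t)=(t^2-1/4)/T$. For $N\ge2$, let $G_N(t)=t^2\kappa(t)\,\mathrm{po}(N-2;\lambda(t))$, an even entire function with $G_N(0)=0$. Since $N(N-1)\,\mathrm{po}(N;\lambda)=\lambda^2\,\mathrm{po}(N-2;\lambda)$,

$$N(N-1)d_N=\frac1{2\Sigma T^2}\sum_{j\in\mathbb Z}(-1)^jG_N(j).$$

For $t=x+iy$ and $\lambda=\lambda(t)$,

$$|\mathrm{po}(N-2;\lambda)|=e^{|\lambda|-\mathrm{Re}\,\lambda}\,\mathrm{po}(N-2;|\lambda|),\qquad|\lambda|-\mathrm{Re}\,\lambda\le\frac{2y^2+1/2}{T}.$$

Thus $G_N(t)=O(|t|^{-4})$ in every horizontal strip. Integrating $\pi G_N(t)/\sin\pi t$ around the strip $|\mathrm{Im}\,t|\le y$ yields

$$\Big|\sum_{j\in\mathbb Z}(-1)^jG_N(j)\Big|\le\frac1{\sinh\pi y}\int_{\mathbb R}|G_N(x+iy)|\,dx.$$

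Take $y=\pi(1-\delta)T/4$, which is at least $\pi/8$. On this line,

$$\sum_{N\ge2}(N-1)\,\mathrm{po}(N-2;|\lambda|)=1+|\lambda|\le C|t|^2.$$

Using $N^3\le4N(N-1)^2$, we obtain

$$\sum_{N\ge2}N^3|d_N|\le C_\delta\,e^{2y^2/T-\pi(1-\delta)y}\int_{\mathbb R}\frac{dx}{x^2+y^2}.$$

The integral is at most $8$, and the exponent equals $-\pi^2(1-\delta)^2T/8$. ∎

The last lemma is a form of the method of two fuzzy hypotheses (Tsybakov, 2009).

**Lemma 3.** *Let $\xi_0<\xi_1$. For $b=0,1$, consider a random law $\mathbb P$, a random dataset, and an event $\mathcal G$ of probability at least $1-2\delta$. Assume the following.*

1. *On $\mathcal G$, we have $\mathbb P\in\mathcal P$ and $|\xi(\mathbb P)-\xi_b|\le\varepsilon$.*
2. *Given $\mathbb P$ and $\mathcal G$, the dataset is an i.i.d. sample of size $n$ from $\mathbb P$.*
3. *The two marginal laws of the dataset are within $\delta$ in total variation.*

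*Then $R_n\ge(1-5\delta)(\xi_1-\xi_0)/2-\varepsilon$. If $2\alpha+5\delta<1$, the same bound holds for $\ell_n(\alpha)$.*

*Proof.* Let an estimator have maximal risk $R$, and let $\widetilde\xi$ be its projection onto $[\xi_0,\xi_1]$. Conditions 1 and 2 give $\mathbb E_b|\widetilde\xi-\xi_b|\le R+\varepsilon+2\delta(\xi_1-\xi_0)$. By condition 3, these two expectations sum to at least $(1-\delta)(\xi_1-\xi_0)$. The first claim follows.

Now let $\widehat\xi\pm\ell$ be a valid interval. The event $|\widehat\xi-\xi_b|\le\ell+\varepsilon$ has probability at least $1-\alpha-2\delta$ under hypothesis $b$. Under $b=0$, both events therefore occur with probability at least $1-2\alpha-5\delta>0$. Hence $2(\ell+\varepsilon)\ge\xi_1-\xi_0$. ∎

## B Omitted proofs

### B.1 Proof of Proposition 3

By Chebyshev's inequality, the three Poisson sizes sum to more than $n$ with probability at most $1/(\eta^2n)$. At this additive cost we may assume an unlimited supply of data. Truncation only reduces the error, so we analyze the untruncated statistic. Set

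$$B=\frac m{2\pi T\nu}=\frac{\pi\gamma(m,r)}{8(1-\eta)(1-3\eta)n}\le(1+12\eta)\frac{\pi\gamma(m,r)}{8n}.$$

The claim is trivial if $B\ge1$, so assume $B<1$. Let $p$ and $q=q_1\otimes q_2$ be the laws of $X$ and $Z$. Put $\widetilde q_i=q_i^2\omega_i$ and $\widetilde q=\widetilde q_1\otimes\widetilde q_2$.

*The auxiliary weights.* Let $N$ be Poisson with mean $\lambda>0$, and let $Q=\lambda/(N+1)$. Then $\mathbb EQ=1-e^{-\lambda}$. The inequalities

$$\frac1{(N+1)^2}\le\frac2{(N+1)(N+2)},\qquad\frac1{(N+1)^2}\le\frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)}$$

give $\mathbb EQ^2\le\min(2,1+3/\lambda)$. Hence $\mathrm{Var}(Q)\le3/\lambda+2e^{-\lambda}\le4/\lambda$.

The variables $q_i(z_i)\omega_i(z_i)$ are independent and have this form, with $\lambda=\nu'q_i(z_i)$. Therefore $\mathbb E[q(z)^2\omega(z)^2]\le4$.

For a fixed function $|\psi|\le1$, the sum $\sum(\widetilde q_i-q_i)\psi$ has absolute mean at most $\sum q_ie^{-\nu'q_i}\le r_i/\nu'$, and variance at most $4/\nu'$. Write

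$$\widetilde q-q=(\widetilde q_1-q_1)\otimes\widetilde q_2+q_1\otimes(\widetilde q_2-q_2).$$

Independence of the two auxiliary samples, the bound $\mathbb E\widetilde q_2\le q_2$, and (3) now give

$$\mathbb E\Big|\sum_z\{\widetilde q(z)-q(z)\}\psi(z)\Big|\le\frac{2\sqrt{mr}}{\nu'}+\frac4{\sqrt{\nu'}}\qquad\text{for every fixed }|\psi|\le1.\tag{7}$$

*The conditional bias.* Let $s(x,z)=\mathrm{Var}(Y\mid X=x,Z=z)-1/2$, which lies in $[-1/2,1/2]$. By independence, $Z$ has law $q$ at every level of $X$. For $N_x\ge2$, it follows that

$$\mathbb E[\widehat u_x\mid N_x,\omega]=u_x:=\sum_z\widetilde q(z)s(x,z).$$

The count $N_x$ is Poisson with mean $\lambda_x=\nu p_x$, and $g(0)=g(1)=0$. Lemma 1 gives

$$\mathbb E[\widehat D\mid\omega]-D=\sum_z\{\widetilde q(z)-q(z)\}\sum_xp_xs(x,z)-\frac1\nu\sum_xF(\lambda_x)u_x.$$

The last term has absolute value at most $B\sum_z\widetilde q(z)\le B+|\sum_z\{\widetilde q(z)-q(z)\}|$. So the absolute conditional bias is at most $B$ plus two terms controlled by (7).

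*The conditional variance.* Given $\omega$, distinct levels of $X$ contribute independent terms. The pair kernel has absolute value at most $\frac32\omega(Z)\mathbf 1\{Z=Z'\}$. For $N_x\ge2$, the variance formula for a U-statistic gives

$$\mathrm{Var}(\widehat u_x\mid N_x,\omega)\le\frac9{N_x}\sum_zq^3\omega^2+\frac9{2N_x(N_x-1)}\sum_zq^2\omega^2.$$

The two sums have means at most $4$ and $4r$. Also $u_x^2\le\frac14\sum_zq^3\omega^2$ by the Cauchy–Schwarz inequality.

We have $g(N)^2\le2N^2+2H^2$, $\mathrm{Var}\,g(N_x)\le2\lambda_x+2H^2$ and $H\ge1$. The law of total variance therefore yields

$$\mathbb E\,\mathrm{Var}(\widehat D\mid\omega)\le\frac C{\nu^2}\sum_x(\lambda_x+rH^2)=C\Big(\frac1\nu+\frac{mrH^2}{\nu^2}\Big).$$

Put $L=\log(e+m/r)$. Lemma 1 gives

$$H\sqrt{mr}\le Ce^{(1-\eta)L/2}\sqrt{mr}=Ce^{-\eta L/2}\sqrt{m^2+emr}.$$

As $L\to\infty$, the right side is $o(m/L)$. When $L$ exceeds a threshold depending on $\eta$, this term contributes at most $\eta\pi\gamma(m,r)/(8n)$ to the expected error. Below the threshold, it contributes at most $C_\eta\sqrt{mr}/n$. Adding the bias bound completes the proof. ∎

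### B.2 Proof of Proposition 4

Let $G$ be the number of pairs. Given the assignments, the pair terms are independent, lie in $[0,2]$, and have mean $D_\emptyset$. The risk is therefore at most $\mathbb E\min(1,G^{-1/2})$.

Compare with the initial segment of the data of Poisson length with mean $n/2$. Outside an event of probability at most $2/n$, we have $G\ge G'=\sum_{\boldsymbol w}\lfloor N_{\boldsymbol w}/2\rfloor$, where the cell counts $N_{\boldsymbol w}$ are independent and Poisson.

For a Poisson count $N$ with mean $\lambda$,

$$\mathbb E\lfloor N/2\rfloor=\frac{2\lambda-1+e^{-2\lambda}}4\asymp\min(\lambda,\lambda^2),\qquad\mathrm{Var}\lfloor N/2\rfloor\le\min(\lambda,\lambda^2/2).$$

The variance bounds hold because $\lfloor N/2\rfloor$ is 1-Lipschitz on the integers and its square is at most $N(N-1)/2$.

The mean is convex in $\lambda$, so Jensen's inequality gives $\mathbb EG'\ge\min(n,n^2/M)/C$. Moreover $\mathrm{Var}(G')\le C\,\mathbb EG'$, so $\mathbb P(G'<\mathbb EG'/2)\le C/\mathbb EG'$. The risk is thus at most $2/n+C(\mathbb EG')^{-1/2}$. ∎

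### B.3 Proof of Proposition 5

Put $L=\log(e+m/r)$. For constants $A_0=A_0(\delta)\ge2$ and $a=a(\delta,v)>0$ chosen below, define

$$T=\frac{4(L+A_0)}{\pi^2(1-\delta)^3}\ge1,\qquad\beta=\frac\delta{T^2},\qquad\nu=(1+\delta)n,\qquad m'=\min\{m,\lfloor anT\rfloor\}.$$

We use $m'$ rare levels and give the others probability zero.

*The two priors.* Under hypothesis $b\in\{0,1\}$, all signs $\zeta_{xz}$ are independent and fair. Independently of the signs, each rare level draws an intensity and a type $(\lambda,\tau)$ as follows.

- With probability $1-\beta$, draw $j$ from the law $(w_j)$ of Lemma 2. Set $\lambda=\lambda_j$ and $\tau=\mathbf 1\{j\equiv b \bmod 2\}$.
- With probability $\beta$, draw $\lambda$ from the density $3(1+\lambda)^{-4}$ on $(0,\infty)$. Let $\tau$ be an independent fair bit.

This density has second moment one. Lemma 2(a) and (b) give

$$\mathbb E_1[\lambda\tau]-\mathbb E_0[\lambda\tau]\ge\frac{(1-\delta)^2}{\pi T},\qquad\mathbb E_b[\lambda^2]\le\frac{C_\delta}{T^2}.\tag{8}$$

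Give each common level intensity $\nu/2$, and normalize all intensities to obtain the law of $X$. At each level, draw a Poisson number of observations with mean equal to its intensity.

The dataset consists of the first $n$ observations in a random order, passed through the map in the definition of containment. If there are fewer than $n$, use a fixed dataset. Given the parameters and a total count of at least $n$, this is an i.i.d. sample.

*The data laws are close.* Let $Q^N_\tau$ be the law of $N$ observations $(Z,U,Y)$ at a rare level of type $\tau$, averaged over its signs. It does not depend on the intensity. In either design and for either type, if the values of $Z$ are distinct, then the outcomes are independent fair signs given all values of $(Z,U)$. Hence

$$\|Q_0^N-Q_1^N\|_1\le\frac{N(N-1)}r.\tag{9}$$

Let $\Pi_b$ be the marginal law of the data at one rare level. Write $e_N=\int_0^\infty3(1+\lambda)^{-4}\,\mathrm{po}(N;\lambda)\,d\lambda$. As a function of $\lambda$, $\mathrm{po}(N;\lambda)$ is a density with mean $N+1$. Jensen's inequality gives $e_N\ge3(N+2)^{-4}$. On the event that the count is $N$,

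$$\Pi_0-\Pi_1=(1-\beta)\,d_N\,(Q_1^N-Q_0^N),\qquad\Pi_0+\Pi_1\ge\beta e_N\,(Q_0^N+Q_1^N).$$

By (9), the counts $0$ and $1$ contribute nothing, and

$$d_H^2(\Pi_0,\Pi_1)\le\sum_{N\ge2}\frac{d_N^2}{\beta e_N}\cdot\frac{N(N-1)}r\le\frac6{\beta r}\Big(\sum_{N\ge2}N^3|d_N|\Big)^2.$$

Different levels are independent, and the common levels have the same law under both hypotheses. By Lemma 2(c) and $m'/r\le e^L$, the squared Hellinger distance between the full data laws is at most

$$C_\delta T^2e^{L}e^{-(L+A_0)/(1-\delta)}\le C_\delta(L+A_0)^2e^{-\delta(L+A_0)}e^{-A_0}\le C_\delta e^{-A_0}.$$

Here $C_\delta$ does not depend on $A_0$. Choose $A_0$ to make the bound at most $\delta^2$. The total variation distance is then at most $\delta$.

*The targets are separated.* Let $\Lambda$ be the total intensity of the rare levels, and let $\Lambda_1$ be that of the levels of type 1. Define

$$\Delta=\frac{m'}{\pi Tv\nu},\qquad\xi_b=\frac{\mathbb E_b\Lambda_1}{v\nu}.$$

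By (8), we have $\xi_1-\xi_0\ge(1-\delta)^2\Delta$, $\mathbb E_b\Lambda\le C_\delta m'/T$ and $\mathrm{Var}_b(\Lambda_1)\le C_\delta m'/T^2$.

Let $\mathcal G$ be the event that the total count is at least $n$ and

$$\Lambda\le C'_\delta\,\frac{m'}T,\qquad\Big|\frac{\Lambda_1}{v\nu}-\xi_b\Big|\le\delta\Delta.$$

For a suitable $C'_\delta$, Markov's and Chebyshev's inequalities give $\mathcal G$ probability at least $1-2\delta$ once $m'$ and $n$ exceed a constant depending on $\delta$.

On $\mathcal G$, we have $\rho=\Lambda/(\nu+\Lambda)\le C'_\delta a$, which is at most $1-v$ for small $a$. The law is then in the model, and (5) gives

$$\xi=\frac{\Lambda_1}{v\nu}\cdot\frac{(1-\rho)v}V,\qquad1-\frac{2\rho}v\le\frac{(1-\rho)v}V\le1,\qquad\frac{\Lambda_1}{v\nu}\le\pi C'_\delta\Delta.$$

Fix $a$ small enough that these bounds imply $|\xi-\xi_b|\le2\delta\Delta$ on $\mathcal G$. The requirement on $m'$ and $n$ then holds when $m,n\ge A$ and $A$ is large.

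*Conclusion.* Lemma 3 with $\varepsilon=2\delta\Delta$ gives $R_n\ge(1-11\delta)\Delta/2$. If $m'=m$, then

$$\frac\Delta2=\frac{(1-\delta)^3}{1+\delta}\cdot\frac{\pi m}{8vn(L+A_0)}.$$

Otherwise $m'\ge anT/2$, and $\Delta$ is at least a positive constant depending on $\delta$ and $v$. Taking $A\ge A_0$ large enough proves (6). By Lemma 3, (6) also holds for $\ell_n(\alpha)$ whenever $2\alpha+5\delta<1$. ∎

### B.4 Proof of Propositions 1, 2 and 6

*Upper bounds.* Estimate each $D_{\mathcal A}$ in (1) by Algorithm 1. Under Assumption 2, use $\widetilde D_\emptyset$ for $D_\emptyset$ instead. Let $\Theta$ be the numerator in (1), let $\widehat\Theta$ be its estimate, and let $\widehat V$ be the larger of $v$ and the sample variance. Since $|\xi|\le2$,

$$|\widehat\Theta/\widehat V-\xi|\le v^{-1}\big\{|\widehat\Theta-\Theta|+2|\widehat V-\mathrm{Var}(Y)|\big\},\qquad\mathbb E|\widehat V-\mathrm{Var}(Y)|\le C/\sqrt n.\tag{10}$$

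Without Assumption 1, the cost in Proposition 3 for a conditioning set $\mathcal B$ is $\gamma(M_{\mathcal B},1)$, which increases with $\mathcal B$. With Assumption 1, the cost is at most $\gamma(m_{\mathcal B},r_{\mathcal B})+\sqrt M$. For $\mathcal B'\subseteq\mathcal B$,

$$\gamma(m_{\mathcal B'},r_{\mathcal B'})\le\gamma(m_{\mathcal B},r_{\mathcal B})+\sqrt M.$$

Indeed, either $m_{\mathcal B'}=m_{\mathcal B}$ and monotonicity applies, or $m_{\mathcal B'}\le\sqrt M$.

Every cost that occurs is thus at most $\Gamma+2\sqrt M$. Propositions 3 and 4 with $\eta=1/6$, together with (10), give $R_n\le C_v\epsilon_n$. Markov's inequality gives the upper bound for $\ell_n(\alpha)$.

In the lower bounds below, fix $\delta\le1/30$. For confidence intervals, also require $2\alpha+5\delta<1$. To *split* a factor $W_k$ means to use $2\lfloor m_k/2\rfloor$ of its levels and write it as $(U_k,W'_k)$, where $U_k$ is an independent fair sign. The remainder $W_k'$ has at least $m_k/3$ levels.

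*The terms $n^{-1/2}$ and $\sqrt M/n$.* This part is a standard random-sign argument (Ingster and Suslina, 2003). Split one factor in $\mathcal S$, or both factors of the interaction. Let $U$ be the product of the extracted signs. Let $Z$ collect the remaining coordinates, uniform on $M'\ge M/9$ cells.

Choose $a_0\in(0,1/2)$ with $(1-2a_0)^2\ge v$. Let $E$ have a symmetric density $\phi$ with a smooth square root, supported on $1-2a_0\le|y|\le1-a_0$. Its translates $\phi_a$ satisfy $d_H^2(\phi_a,\phi_{a'})\le C_v(a-a')^2$.

For $0<a\le a_0$ and any signs $\zeta$, the law of $Y=a\zeta_ZU+E$ lies in $\mathcal P_{\rm c}$, and hence in all four models. It has $\xi=a^2/\{a^2+\mathrm{Var}(E)\}$. Compare $a=a_0$ with $a=a_0(1-c/\sqrt n)$ at $\zeta\equiv1$. For small $c$, Lemma 3 gives a lower bound of order $n^{-1/2}$.

Next, compare uniformly random signs $\zeta$ with the law of $Y=aU^*+E$, where $U^*$ is an independent unobserved fair sign. The latter law is in $\mathcal P_{\rm c}$ and has $\xi=0$. The likelihood ratio of one observation is $1+\zeta_ZU\psi(Y)$, where $\psi=(\phi_a-\phi_{-a})/(\phi_a+\phi_{-a})$. Its strength is

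$$\theta:=\mathbb E\,\psi(Y)^2\le d_H^2(\phi_a,\phi_{-a})\le C_va^2.$$

With $\zeta'$ an independent copy of $\zeta$, the chi-square divergence of the mixture satisfies

$$1+\chi^2=\mathbb E\Big(1+\frac\theta{M'}\sum_z\zeta_z\zeta'_z\Big)^n\le\exp\Big(\frac{n^2\theta^2}{2M'}\Big).$$

Take $a^2=c\min(1,\sqrt M/n)$ with $c$ small. Lemma 3 gives a lower bound of order $\min(1,\sqrt M/n)$.

*The term $\Gamma/n$.* In both designs, $\mathbb EY^2=v+\rho(1-v)$ and $|\mathbb EY|\le\rho$. If $\rho\le1-v$, then both $\mathrm{Var}(Y)$ and $\mathbb EY^2$ lie in $[v,v+\rho]$. For a total explainability, fix $k\in\mathcal S$ and embed the designs as follows.

- For $\mathcal P_{\rm c}$, use Design I. Let $X$ be the largest factor outside $\mathcal S$, and let $Z$ collect the other factors outside $\mathcal S$. Let $W_k$ encode $U$, and hold the other factors in $\mathcal S$ constant. Then $D_\emptyset=0$ and $D_{\mathcal S}=\sum_xp_x\tau_x$.
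- For $\mathcal P_{\rm add}$, do the same with $X=\boldsymbol W_{-\mathcal S}$ and $r=1$.
- For $\mathcal P_{\rm ind}$, use Design II. Split $W_k$ and set $U=U_k$. Let $X$ be the largest factor, or $W_k'$ if that factor is $W_k$. Let $Z$ collect the remaining coordinates. Then $\mathbb E[Y\mid\boldsymbol W_{-\mathcal S}]=0$, so $D_{\mathcal S}-D_\emptyset=\mathbb E[\mathbb E(Y\mid\boldsymbol W)^2]=\sum_xp_x\tau_x$.
- For $\mathcal P_{\rm np}$, do the same with $X$ consisting of all coordinates except $U$, and $r=1$.

In each case (5) holds.

For $\xi(W_k\wedge W_l)$, label the pair so that $\mathcal S=\{k\}$ has the larger cost. Split $W_l$, carry out the construction for $\mathcal S=\{k\}$ with $W_l'$ playing the role of $W_l$, and multiply the outcome by $U_l$. The law stays in the model, and $D_{\{k\}}$ and $D_\emptyset$ are unchanged. Now $D_{\{l\}}=D_{\{k,l\}}=\mathrm{Var}(Y)=\mathbb EY^2$, so (5) holds again.

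Splitting and reserving two common levels reduce $m$ and $r$ by bounded factors, provided $m$ is large. By monotonicity and homogeneity, the same is true of $\gamma(m,r)$. Proposition 5 therefore gives a lower bound of order $\min(1,\Gamma/n)$ when $n\ge A$ and at least $A$ rare levels are available. Otherwise $n$ or $\Gamma$ is bounded, and the bound of order $n^{-1/2}$ suffices. This proves Proposition 1 and the first claim of Proposition 6.

*The exact constant.* In the regime of Proposition 2, $\sqrt{mr}\le\sqrt M=o(\Gamma)$ and $\Gamma\le m$, so $m/r\to\infty$. Also $n\to\infty$. The rule of Section 3.2 eventually selects the largest factor outside $\mathcal S$ as $X$. For each fixed $\eta$, Propositions 3 and 4 and (10) give

$$\sup_{\mathbb P\in\mathcal P_{\rm c}}\mathbb E\Big(|\widehat\xi-\xi|-(1+13\eta)\frac{\pi\Gamma}{8vn}\Big)_+=o(\Gamma/n).$$

Hence $R_n$ is eventually at most $(1+14\eta)\pi\Gamma/(8vn)$. By Markov's inequality, so is $\ell_n(\alpha)$.

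The embedding for $\mathcal P_{\rm c}$ splits no factor. It has $m-2$ rare levels and all $r$ values of $Z$. Since $\Gamma/n\to0$ and $m/r\to\infty$, Proposition 5 and the last line of its proof bound both quantities below by $(1-15\delta-o(1))\pi\Gamma/(8vn)$. Let $\eta,\delta\to0$, and note that $\Gamma\sim m/\log(m/r)$. This proves Proposition 2 and the second claim of Proposition 6. ∎
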